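\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\BB}{\mathfrak B}
\allowdisplaybreaks

\title[Equivalent SEMs for diffusion processes]{Equivalent structural equation models for latent diffusion processes: a classification under a local rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when two structural equation models for diffusion processes generate the same observations. The latent blocks have independent noises, constant non-degenerate volatilities, and unknown drifts that are dissipative and smooth with bounded derivatives. They may interact through the drifts and may outnumber the observed variables. For models in which the loadings of each block and its Markov blanket have full column rank, we give a necessary and sufficient condition for equivalence. No genericity, analyticity or reversibility is assumed. The law of the observations determines the latent process up to an isometry, apart from an explicit subspace along which the process is conditionally Gaussian. Within this class, additive latent networks of any size are identifiable, feedback included, when every variable enters the drift nonlinearly. Moreover, any two decompositions of a stationary process into independent diffusions of this class have a common refinement up to Gaussian terms.
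\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is structural equation modeling (SEM) in which the latent variables are diffusion processes. We begin with the model. A $p$-dimensional process
\begin{align}
X_t=AZ_t=A_1Z^1_t+\dots+A_mZ^m_t \label{X}
\end{align}
is observed. The latent process $Z=(Z^1,\dots,Z^m)$ takes values in $\R^d=\R^{d_1}\oplus\dots\oplus\R^{d_m}$. Its blocks, which we call \emph{nodes}, solve
\begin{align}
\dd Z^j_t=b_j(Z_t)\,\dd t+\dd W^j_t\qquad(j=1,\dots,m), \label{Z}
\end{align}
where the $W^j$ are independent standard Wiener processes. A constant positive definite volatility matrix of a node is absorbed into $A_j$. The number and dimensions of the nodes, the loading matrix $A$ and the drift $b=(b_1,\dots,b_m)$ are all unknown, and $d$ may be much larger than $p$.

Kusano and Uchida \cite{KU} introduced the LISREL model for diffusion processes,
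\begin{align}
X_{1,t}=\mathbf\Lambda_{1}\xi_t+\delta_t,\qquad X_{2,t}=\mathbf\Lambda_{2}\eta_t+\varepsilon_t,\qquad \eta_t=\mathbf B\eta_t+\mathbf\Gamma\xi_t+\zeta_t. \label{lisrel}
\end{align}
Here $\xi,\delta,\varepsilon,\zeta$ are independent multivariate diffusions with constant volatilities and unspecified drifts, and $\mathbf\Psi=I-\mathbf B$ is non-singular. If the four volatility matrices are positive definite, this is \eqref{X}--\eqref{Z} with four nodes that do not interact. The estimators in \cite{KU} use the realized covariance, which converges to $AA^\top$. The parameter must therefore be constrained in advance so that $AA^\top$ determines it. The authors point out the lack of a simple criterion for this, and their sparse method is meant to keep such constraints to a minimum.

In the ergodic case, however, high-frequency data reveal the whole stationary law of $X$. What can be learned about the latent structure then depends on the answer to one question: \emph{which models give $X$ the same law?} This is the counterpart of the problem of equivalent models in classical SEM; see MacCallum et al.\ \cite{Mac}.

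We answer the question for dissipative drifts that are smooth with bounded derivatives, under one structural condition on both models: the loadings of each node and of its Markov blanket have full column rank. For \eqref{lisrel}, this holds as soon as $\mathbf\Lambda_1$ and $\mathbf\Lambda_2$ have full column rank. Theorem \ref{main} gives a complete set of invariants. Theorems \ref{iso} and \ref{net} deduce uniqueness of the latent system in three situations, including nonlinear additive networks with feedback and arbitrarily many latent variables. Theorem \ref{refine} treats non-interacting nodes, as in \cite{KU}, with no further condition on the drifts.

The equivalence problem for functions of finite Markov chains was posed by Blackwell and Koopmans \cite{BK} and solved by Ito et al.\ \cite{IAK}. For linear drifts it is the stochastic realization problem; see Lindquist and Picci \cite{LP}. Guerrier and Molinari \cite{GM} identify sums of linear time series from their covariances. Sussmann \cite{Sus} proved uniqueness of minimal realizations for deterministic nonlinear systems, where inputs can be chosen. For independent non-Gaussian latent variables, loadings can be identified even if $d>p$, although the latent laws in general cannot \cite{KLR,EK}. Shimizu et al.\ \cite{Shi} applied non-Gaussianity to path analysis. For nonlinear latent diffusions, Hasan et al.\ \cite{Has} and Wang et al.\ \cite{Wang} allow an unknown nonlinear observation map, but an injective one, so that $X$ is Markov. Schwank and Drton \cite{SD} recover a drift from the stationary distribution of the full state. We know of no published classification for nonlinear interacting diffusions with $d>p$.

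Several ingredients of the proof are borrowed. The quantities $F$ and $V$ below are the reciprocal characteristics of Krener \cite{Kre} and Clark \cite{Cla}. Commutators of the generator with the observation come from the estimation algebra of nonlinear filtering \cite{BC}, where the special role of a quadratic $V$ was found by Bene\v s \cite{Ben}. Integrating out linear variables gives an influence functional in the sense of Feynman and Vernon \cite{FV}. Identity \eqref{doppler} reflects the behavior of horizontal geodesics under Riemannian submersions \cite{ON}, and short-time limits like \eqref{kick} are used in quantum control \cite{BP}.

Our smoothness and stability assumptions are stronger than those of \cite{KU}. We do not study rates of estimation.

Section 2 contains notation and assumptions. Section 3 states the classification, and Section 4 its consequences for identifiability. Examples are given in Section 5, and all proofs in Section 6.

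\section{Preliminaries}

We write $\Pi_E$ for the orthogonal projection onto a subspace $E$, $\row A$ for the range of $A^\top$, $\partial_v$ for the derivative along $v$, and $*$ for the conjugate transpose. For a matrix $S$, let $S_{KE}=\Pi_KS\Pi_E$. Let $\mathcal P$ be the space of real smooth functions all of whose derivatives have polynomial growth. For $f\in\mathcal P$, $\spec f$ is the support of the Fourier transform $\hat f$. For arrays of functions we take the union over the entries. Since $\hat f$ has finite order, it is annihilated by any polynomial that vanishes to sufficiently high order on $\spec f$ \cite[Theorem 2.3.3]{Hor}. In particular, $\spec f\subset w^\perp$ if and only if $\partial_w^nf=0$ for some $n$.

The \emph{family} of node $i$ consists of $i$ and the nodes on which $b_i$ depends. Let $H_i\subset\R^d$ be the coordinate subspace of this family. Let $B_j$ be the sum of the $H_i$ over all families containing $j$. Thus $B_j$ corresponds to node $j$ and its Markov blanket, that is, its parents, its children and their other parents. We use the following assumptions.

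\begin{enumerate}
\item[\textbf{[A1]}] (i) $b$ is smooth, and each of its derivatives of order at least one is bounded.\\
(ii) There are a positive definite matrix $S$ and a constant $C$ such that $z\cdot Sb(z)\le C-|z|^2$ for all $z$.
\item[\textbf{[A2]}] $A$ is injective on $B_j$ for every $j$.
\item[\textbf{[A3]}] $Z_0$ is independent of the Wiener processes, and $\E e^{c|Z_0|}<\infty$ for all $c>0$.
\end{enumerate}

\begin{remark}
Under [A1], $Z$ is ergodic, and its invariant law has a positive density and satisfies [A3]. Under [A1] and [A3], $\sup_t\E|Z_t|^2<\infty$. These are standard consequences of the Lyapunov functions $z\cdot Sz$ and $e^{\epsilon z\cdot Sz}$; see \cite{Kha}. If the nodes do not interact, [A2] says that each $A_j$ has full column rank. Different $A_j$ may then have the same range.
\end{remark}

Define
\begin{align*}
F=\nabla b-(\nabla b)^\top,\qquad V=\tfrac12|b|^2+\tfrac12\operatorname{div}b,
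\end{align*}
where $\nabla b$ is the Jacobian matrix. Under [A1], $F$ and its derivatives are bounded, and the derivatives of $V$ of order at least one have at most linear growth. Let
\begin{align*}
N_F=\Span(\spec F),\qquad N=N_F+\Span(\spec V),\qquad E_*=N+\row A .
\end{align*}
By Lemma \ref{normal} below, the orthogonal complement of $E_*$ is
\begin{align*}
K_*=\{w\in\ker A:\ \partial_wF=0\text{ and }\partial_w^2V\text{ is constant}\}.
\end{align*}
Objects that belong to a second model carry a prime.

\section{Equivalent SEMs for diffusion processes}

Let $E$ be a subspace containing $N$, and let $K=E^\perp$. Write $z=x+r$ with $x\in E$ and $r\in K$.

\begin{lemma}\label{normal}
Under [A1], $F$ depends only on $x$, the matrix $F_0=F_{KK}$ is constant, and
\begin{align*}
V(z)=c(x)+a(x)\cdot r+\tfrac12r\cdot Qr,\qquad F_{KE}=\nabla\beta(x).
\end{align*}
Here $Q$ is constant, and $a,\beta:E\to K$ have bounded derivatives of every positive order. The Hermitian matrix $\K(\omega)=\omega^2I+i\omega F_0+Q$ is positive definite for every $\omega\in\R$.
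\end{lemma}

With $R(x,\omega)=\nabla a(x)+i\omega\nabla\beta(x)$, define for $x,y\in E$
\begin{align*}
U(x)&=\min_{r\in K}V(x+r)=c(x)-\tfrac12a(x)\cdot Q^{-1}a(x),\\
\Theta(x,y,\omega)&=R(x,\omega)^*\K(\omega)^{-1}R(y,\omega)-R(x,0)^*\K(0)^{-1}R(y,0).
\end{align*}
We call $(F_{EE},U,\Theta)$ the \emph{reduced characteristics on $E$}. The kernel $\Theta$ is rational in $\omega$, and it is zero if $K=\{0\}$. Let $g$ be an affine isometry of $E$ onto $E'$ with linear part $O$. The reduced characteristics of two models \emph{correspond under $g$} if $U'\circ g-U$ is constant and
\begin{align*}
F'_{E'E'}(gx)=OF_{EE}(x)O^\top,\qquad \Theta'(gx,gy,\omega)=O\Theta(x,y,\omega)O^\top
\end{align*}
for all $x,y,\omega$.

\begin{theorem}\label{main}
Let two models satisfy [A1] and [A2]. Their dimensions, nodes and families may differ. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For some $T>0$ and some initial values satisfying [A3], $X$ and $X'$ have the same law on $[0,T]$.
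\item[(ii)] There is an affine isometry $g$ of $E_*$ onto $E_*'$, with $A'g(x)=Ax$, such that the stationary processes $g(\Pi_{E_*}Z)$ and $\Pi_{E_*'}Z'$ have the same law.
\item[(iii)] There is an affine isometry $g$ of $E_*$ onto $E_*'$, with $A'g(x)=Ax$, under which the reduced characteristics correspond.
\end{enumerate}
Moreover, in the stationary case $\Pi_{K_*}Z$ is the sum of a functional of the path of $\Pi_{E_*}Z$ and an Ornstein--Uhlenbeck (OU) process independent of that path.
\end{theorem}

Two models are called \emph{equivalent} if these statements hold.

\begin{remark}
If $b$ is affine, then $E_*=\row A$, and $\omega^2I+i\omega F_{E_*E_*}+\nabla^2U-\Theta$ is proportional to the inverse spectral density of $\Pi_{E_*}Z$. In that case (iii) says that the means and spectral densities of the observations agree. With a nonlinear drift, the dimension of $E_*$ can be arbitrarily large for fixed $p$.
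\end{remark}

\begin{remark}
Some condition like [A2] is needed in both models. Otherwise one could append any nonlinear node with zero loading and no children.
\end{remark}

\section{Identifiability of SEMs for diffusion processes}

Two models are \emph{isomorphic} if there is an affine isometry $g$ of $\R^d$ onto $\R^{d'}$, with linear part $O$, such that $A'g(z)=Az$ and $b'(gz)=Ob(z)$.

\begin{theorem}\label{iso}
Let two models satisfy [A1] and [A2].
\begin{enumerate}
\item[(a)] If $K_*$ and $K_*'$ are zero, the models are equivalent if and only if they are isomorphic.
\item[(b)] If $b$ and $b'$ are gradients, the models are equivalent if and only if they become isomorphic after an independent OU node with zero loading, possibly of dimension zero, is appended to each.
\end{enumerate}
\end{theorem}

Next we recover the individual latent variables. A \emph{nonlinear additive network} is a model with scalar nodes and $b_i(z)=\sum_jb_{ij}(z_j)$, such that for every $j$ at least one of $b_{1j},\dots,b_{dj}$ is not affine. Cycles are allowed.

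\begin{theorem}\label{net}
Let two nonlinear additive networks satisfy [A1] and [A2]. If they are equivalent, then $d=d'$, and they differ only by a permutation, sign changes and translations of the latent variables. In particular, they have the same directed graph up to relabeling.
\end{theorem}

This applies to a version of \eqref{lisrel} in which factors and errors influence one another through their drifts.

\begin{corollary}\label{cor}
Consider two models \eqref{lisrel} with diagonal positive definite volatility matrices. In each, let the standardized coordinates of $(\xi,\delta,\varepsilon,\zeta)$ form a nonlinear additive network satisfying [A1] and [A2]. Suppose also that, in each model,
\begin{enumerate}
\item[(i)] the top square blocks of $\mathbf\Lambda_1$ and $\mathbf\Lambda_2$ are identity matrices;
\item[(ii)] every column of $\mathbf\Lambda_1$ and of $\mathbf\Lambda_2\mathbf\Psi^{-1}$ has at least two non-zero entries;
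\item[(iii)] $\mathbf B$ is strictly triangular in some unknown order of the variables.
\end{enumerate}
If the models are equivalent, they have the same numbers of factors, the same $\mathbf\Lambda_1,\mathbf\Lambda_2,\mathbf\Gamma,\mathbf B$, and the same four volatility matrices.
\end{corollary}

Finally, let the nodes be non-interacting and of any dimension. The next result is a theorem of Darmois--Skitovich type in which the loadings of different nodes may have the same range.

\begin{theorem}\label{refine}
Let $X=\sum_jA_jZ^j$ and $X'=\sum_kA'_kZ'^k$ be stationary models with non-interacting nodes that satisfy [A1]. Let every $A_j$ and $A_k'$ have full column rank. If $X$ and $X'$ have the same law, there are mutually independent stationary processes $Y_{jk}$, $G_j$ and $G_k'$, with $G_j$ and $G_k'$ Gaussian, such that for all $j$ and $k$
\begin{align*}
A_jZ^j\overset{d}{=}G_j+\sum_kY_{jk},\qquad A'_kZ'^k\overset{d}{=}G'_k+\sum_jY_{jk}.
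\end{align*}
\end{theorem}

\section{Examples}

\subsection{A feedback loop with three indicators}
Let $d\ge3$, take indices modulo $d$, and let
\begin{align*}
\dd Z^j_t=(-2Z_t^j+\sin Z_t^{j-1})\,\dd t+\dd W_t^j,\qquad A_j=(1,s_j,s_j^2)^\top,
\end{align*}
with distinct $s_j$. The space $B_j$ involves the nodes $j-1,j,j+1$, so [A2] holds. By Theorem \ref{net}, three indicators identify this model among all nonlinear additive networks satisfying [A1] and [A2], however large $d$ is. The matrix $AA^\top$ has only six distinct entries.

\subsection{A continuum of equivalent models}
Let $Y_\sigma=(u,v)$ be the stationary solution of
\begin{align*}
\dd u=(-2u+\sin u)\,\dd t+\dd W_1,\qquad \dd v=(u-v)\,\dd t+\sigma\,\dd W_2 .
\end{align*}
The law of an independent sum $Y_\sigma+Y_\tau$ depends only on $\sigma^2+\tau^2$. Here $K_*$ is one-dimensional. Both copies of $u$ are identified jointly with $X$, but the volatilities of the two summands are not.

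\subsection{Different groupings of nonlinear variables}
Let $M_1,\dots,M_4$ be $2\times2$ matrices with $M_i+M_i^\top$ negative definite. For $i\in\{1,2\}$ and $j\in\{3,4\}$, let $(u_i,v_1,u_j,v_2)$ be the stationary OU process with drift matrix $M=\operatorname{diag}(M_i,M_j)$ and covariance $P$. Here $P$ is the identity except that $\operatorname{Cov}(v_1,v_2)=\epsilon$. The volatility $-MP-PM^\top$ is positive definite for small $\epsilon$. For $l=i,j$, append a coordinate
\begin{align*}
\dd s_l=\{-2s_l+\sin(s_l+u_l)\}\,\dd t+\dd W_l
\end{align*}
with independent noise. Embed the result as $Y^{ij}$ in the space $\R^{10}$ with coordinates $s_1,\dots,s_4$, $u_1,\dots,u_4$, $v_1,v_2$.

The autocovariance $e^{Mt}P$ is the sum of a term depending only on $i$ and a term depending only on $j$. Hence the independent sums $Y^{13}+Y^{24}$ and $Y^{14}+Y^{23}$ have the same law. For $\epsilon\neq0$ the two halves of each summand are dependent, and yet the data do not tell which halves belong together.

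\section{Proofs}

\subsection{Integrating out the quadratic directions}
This subsection uses only [A1].

\begin{proof}[Proof of Lemma \ref{normal}]
Both $F$ and $V$ are polynomials in $r$. Since $F$ is bounded, it depends only on $x$. The linear growth of the derivatives of $V$ gives the stated form of $V$ and the bounds on $a$. The identity
\begin{align*}
\partial_u(w\cdot Fv)+\partial_v(u\cdot Fw)+\partial_w(v\cdot Fu)=0
\end{align*}
shows that $F_{KK}$ is constant and that $F_{KE}$ is a Jacobian. Put $\alpha(x)=\Pi_Eb(x)$. The field $\alpha(x)+\beta(x)+\frac12F_0r$ has the same matrix $F$ as $b$. Hence
\begin{align}
b(z)=\alpha(x)+\beta(x)+\tfrac12F_0r+\nabla\psi(z),\qquad|\psi(z)|\le C(1+|z|^2). \label{gauge}
\end{align}

Let $r(t)$ be a smooth periodic curve in $K$, and integrate over one period. By \eqref{gauge} and $|b|^2=2V-\operatorname{div}b$, as $\lambda\to\infty$,
\begin{align*}
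\int|\lambda\dot r-b(\lambda r)|^2\dd t=\lambda^2\int\bigl(|\dot r|^2-F_0r\cdot\dot r+r\cdot Qr\bigr)\dd t+O(\lambda).
\end{align*}
By [A1](ii), $\int(\lambda\dot r-b(\lambda r))\cdot S\lambda r\,\dd t\ge\lambda^2\int|r|^2\dd t-O(1)$. The Cauchy--Schwarz inequality shows that the coefficient of $\lambda^2$ above is at least $\|S\|^{-2}\int|r|^2\dd t$. Taking $r=\operatorname{Re}(e^{i\omega t}y)$ gives $\K(\omega)\ge\|S\|^{-2}I$ for $\omega\ne0$, and by continuity for $\omega=0$.
\end{proof}

\begin{proposition}\label{synth}
Assume [A1], and let $E\supset N$.
\begin{enumerate}
\item[(a)] In the stationary case, $\Pi_KZ$ is the sum of a stationary functional of the path of $\Pi_EZ$ and a stationary OU process independent of that path.
\item[(b)] Let a second drift satisfy [A1], and let $E'\supset N'$. If the reduced characteristics on $E$ and $E'$ correspond under $g$, then the stationary processes $g(\Pi_EZ)$ and $\Pi_{E'}Z'$ have the same law.
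\end{enumerate}
\end{proposition}

\begin{proof}
Translate $r$ so that $a(0)=0$, and choose $\beta(0)=0$. A monic matrix polynomial that is positive definite on $\R$ has a unique factorization $P(\omega)^*P(\omega)$ in which $P$ is monic and all zeros of $\det P$ lie in the upper half-plane \cite{GLR}. Hence $\K(\omega)=(i\omega-M)^*(i\omega-M)$ for a stable matrix $M$, which is real by uniqueness. Thus $M-M^\top=F_0$ and $M^\top M=Q$. Let $\mathbb Q_y$ be the law of the solution of $\dd G=MG\,\dd t+\dd W$ on $K$ with $G_0=y$.

Let $\mathcal G$ be the inverse Fourier transform of $\K^{-1}$. Both $\mathcal G$ and $\dot{\mathcal G}$ decay exponentially, and $\ddot{\mathcal G}=-\delta_0I+F_0\dot{\mathcal G}+Q\mathcal G$. For a continuous path $x$ on $[0,T]$, put
\begin{align*}
\mu_t=-\int_0^T\bigl\{\mathcal G(t-s)a(x_s)+\dot{\mathcal G}(t-s)\beta(x_s)\bigr\}\dd s,\qquad q=\dot\mu-\beta(x)-\tfrac12F_0\mu .
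\end{align*}
On $[0,T]$, both are $C^1$ and $\dot q=\frac12F_0\dot\mu+Q\mu+a(x)$.

Let $\mathbb W$ be Wiener measure with Lebesgue initial distribution. If $Z_0$ has density $\pi_0$, Girsanov's formula gives the law of $Z$ on $[0,T]$ as
\begin{align*}
\pi_0(z_0)\exp\Bigl\{\int b(z)\circ\dd z-\int V(z)\,\dd t\Bigr\}\mathbb W(\dd z).
\end{align*}
Insert \eqref{gauge}, fix $x$, and make the Cameron--Martin substitution $r=\mu+G$. By the equation for $q$, the terms linear in $G$ sum to $-[q\cdot G]_0^T$. The quadratic terms give the density of $\mathbb Q$, up to boundary terms and a constant. Hence $(x,G)$ has the law
\begin{align}
\pi_0(z_0)\exp\Bigl\{\Phi_T(x)+\tfrac T2\tr M+\bigl[\psi(z)-q\cdot G-\tfrac12q\cdot\mu-\tfrac12G\cdot MG\bigr]_0^T\Bigr\}\,\mathbb W(\dd x)\,\dd G_0\,\mathbb Q_{G_0}(\dd G), \label{density}
\end{align}
where
\begin{align*}
\Phi_T(x)=\int_0^T\alpha(x)\circ\dd x-\int_0^Tc(x)\,\dd t+\frac12\int_0^T\bigl\{\beta(x)\cdot\dot\mu-a(x)\cdot\mu\bigr\}\dd t .
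\end{align*}

(a) The density in \eqref{density} involves $G$ only through its end points. Given these and $x$, the process $G$ is therefore an OU bridge. By the Markov property, we may condition on the path of $x$ on the whole line. Apply this on $[-T,T]$ and let $T\to\infty$. At each fixed time $\mu_t$ converges in $L^2$, and the end points of the bridge stay bounded in $L^2$. Since $M$ is stable, the conditional finite-dimensional laws of the bridge converge in probability to those of the stationary OU process. This proves (a).

(b) Identify $E'$ with $E$ through $g$, and normalize both models as above. The function
\begin{align*}
\Xi(x,y,\omega)=\bigl(a(x)+i\omega\beta(x)\bigr)^*\K(\omega)^{-1}\bigl(a(y)+i\omega\beta(y)\bigr)-a(x)\cdot Q^{-1}a(y)
\end{align*}
vanishes for $x=0$ and for $y=0$, and its mixed derivative is $\Theta$. So it is the same in both models. Note that
\begin{align}
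\Xi(x,y,\infty)=\beta(x)\cdot\beta(y)-a(x)\cdot Q^{-1}a(y). \label{infty}
\end{align}
Let $\kappa(x,y,\cdot)$ be the inverse Fourier transform of $\Xi(x,y,\cdot)-\Xi(x,y,\infty)$. Substituting the definition of $\mu$ gives
\begin{align*}
\Phi_T(x)=\int_0^T\alpha(x)\circ\dd x-\int_0^T\bigl\{U(x)-\tfrac12\Xi(x,x,\infty)\bigr\}\dd t+\frac12\int_0^T\!\!\int_0^T\kappa(x_t,x_s,t-s)\,\dd s\,\dd t .
\end{align*}
Since $F_{EE}$ is common, $\alpha-\alpha'=\nabla\chi$ with $\chi$ of quadratic growth. Therefore $\Phi_T-\Phi_T'$ equals $[\chi(x)]_0^T$ plus a constant multiple of $T$.

Start both diffusions from standard normal laws, and let $T\ge1$. For a small $\epsilon>0$ put
\begin{align*}
w_T=1+|x_0|^2+|x_T|^2+\int_0^T(e^{-\epsilon s}+e^{-\epsilon(T-s)})|x_s|^2\dd s.
\end{align*}
By \eqref{density}, there is a constant $\lambda$ such that the log density of $(x,G_0,G_T)$ differs from $\Phi_T+\lambda T$ by at most $C(w_T+|G_0|^2+|G_T|^2)$. Here $C$ does not depend on $T$, and the expectation of the bound is bounded in $T$. The same holds for the second model, with the same $\Phi_T$ and a constant $\lambda'$. By symmetry we may assume $\lambda\le\lambda'$.

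Let $p_T$ and $p_T'$ be the densities of $x$ in the two models. Integrating the end points over a unit ball gives
\begin{align*}
\log p_T'\ge\Phi_T+\lambda'T-Cw_T.
\end{align*}
In the first model, $p_T$ is the joint density divided by the conditional density of $(G_0,G_T)$ given $x$. The conditional differential entropy of $(G_0,G_T)$ is bounded above, because its second moment is bounded. Hence $\E[\log p_T-\Phi_T]\le\lambda T+C$. Together these bounds give
\begin{align*}
\sup_{T\ge1}\E\log(p_T/p_T')<\infty .
\end{align*}
So the first law of $x$ on $[0,\infty)$ is absolutely continuous with respect to the second. Under each law, time averages of bounded path functionals converge almost surely to their stationary expectations. These expectations must therefore agree.
\end{proof}

\subsection{Observable functions}
In Sections 6.2--6.4, two models satisfy [A1]--[A3], and $X$ and $X'$ have the same law on $[0,T]$. We work on the disjoint union $\Omega=\R^d\sqcup\R^{d'}$ and mostly omit primes. A function, subspace or operator on $\Omega$ is a pair of such objects, one for each model.

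For a vector field $v$, let $D_v=v\cdot(\nabla+b)$. The generator $L=\frac12\Delta+b\cdot\nabla$ satisfies
\begin{align}
L=\tfrac12\sum_iD_{e_i}^2-V,\qquad[L,f]=D_{\nabla f}+\tfrac12\Delta f,\qquad[D_v,D_w]=D_{\partial_vw-\partial_wv}+w\cdot Fv, \label{comm}
\end{align}
where $(e_i)$ is any orthonormal basis. For $u\in\R^p$ and $v=A^\top u$, put
\begin{align*}
\tau_uf=f(\cdot+v),\qquad T_u\varphi(z)=\exp\Bigl\{\int_0^1v\cdot b(z+sv)\,\dd s\Bigr\}\varphi(z+v).
\end{align*}
For a function $f$ and a constant vector $w$, direct calculation gives
\begin{align}
T_ufT_{-u}=\tau_uf,\qquad T_uD_wT_{-u}=D_w+\int_0^1w\cdot F(z+sv)v\,\dd s. \label{conj}
\end{align}
For a function or differential operator $\Psi$, let $\Psi^\sharp$ be the average of $T_u\Psi T_{-u}$ over a standard normal $u$. The map $f\mapsto f^\sharp$ is injective on $\mathcal P$, since its Fourier multiplier has no zeros. If $f$ depends only on $\Pi_{B_j}z$, then by [A2] $f^\sharp$ is a convolution with a non-degenerate Gaussian density on $B_j$. In that case $f^\sharp$ is real analytic.

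Write $\Gamma(f,h)=\nabla f\cdot\nabla h$. A linear space of smooth functions that is closed under $\Gamma$ is also closed under
\begin{align}
(f,h_1,\dots,h_n)\longmapsto\nabla^nf(\nabla h_1,\dots,\nabla h_n). \label{trees}
\end{align}
This follows by induction and polarization from
\begin{align*}
\nabla^{n+1}f(\nabla h,\dots,\nabla h)=\Gamma\bigl(h,\nabla^nf(\nabla h,\dots,\nabla h)\bigr)-\tfrac n2\nabla^nf\bigl(\nabla\Gamma(h,h),\nabla h,\dots,\nabla h\bigr).
\end{align*}

A family of functions in $\mathcal P(\Omega)$ is \emph{matched} if the processes $f(Z)$, with $f$ in the family, have the same joint law on $[0,T]$ as the processes $f(Z')$. By Zorn's lemma, we fix a maximal matched family $\J$ that contains the coordinates of $Az$.

Let $\mathcal S$ be the space of complex smooth functions on $\Omega$ each of whose derivatives is bounded by some $Ce^{C|z|}$. A sequence converges in $\mathcal S$ if each derivative converges pointwise, with such a bound holding uniformly along the sequence. An \emph{operator} is a sequentially continuous linear map on $\mathcal S$. Operators converge if their values at each element of $\mathcal S$ converge. Functions act by multiplication.

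\begin{lemma}\label{obs}
\begin{enumerate}
\item[(a)] If $f\in\mathcal P$ agrees almost everywhere with a Borel function of countably many members of $\J$, then $f\in\J$. Moreover, $\J$ is closed under $\Gamma$.
\item[(b)] There is a sequentially closed algebra $\BB$ of operators that contains $\J$, $L$ and every $T_u$, and has the following property. If $h\in\mathcal P\cap\BB$ and $|h|\le(1+|z|)f$ for some $f\in\J$, then $h\in\J$.
\item[(c)] If $f\in\J$, then $\tau_uf\in\J$ and $f^\sharp\in\J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $t>0$, $Z_t$ and $Z_t'$ have densities. Also, $\Gamma(f,h)(Z_t)$ is the time derivative of the quadratic covariation of $f(Z)$ and $h(Z)$. In both cases the enlarged family is matched, and maximality applies.

(b) Let $P_t$ be the transition semigroup. By [A1](i), the solution started at $z$ is bounded on $[0,t]$ by $C_t(1+|z|+\sup_{s\le t}|W_s|)$. Its derivatives in $z$ are bounded by constants. Hence $P_t$ is an operator, and $(P_t-I)/t\to L$.

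Consider products of members of $\J$, of functions $e^{u\cdot Az}$, and of operators $P_s$ whose times sum to at most $t$. Let $\BB_t$ be the smallest sequentially closed set containing the linear span of these products. Addition and composition are separately sequentially continuous. So $\BB_t$ is a linear space, and $\BB_s\BB_t\subset\BB_{s+t}$. Thus $\BB=\bigcap_{t>0}\BB_t$ is a sequentially closed algebra containing $\J$ and $L$. The identity
\begin{align}
\E(\Psi1)(Z_0)=\E(\Psi1)(Z_0')\qquad(\Psi\in\BB_T) \label{balance}
\end{align}
holds for the products because $\J$ is matched. It passes to limits by [A3].

Let $v=A^\top u$. By (a), $|v|^2$ is the same in both models. The Cameron--Martin formula gives
\begin{align}
e^{-v\cdot z/\epsilon-|v|^2/(2\epsilon)}P_\epsilon\bigl(e^{v\cdot z/\epsilon}\varphi\bigr)=\E\Bigl[\exp\Bigl\{\int_0^1v\cdot b(Y_s)\,\dd s\Bigr\}\varphi(Y_1)\Bigr], \label{kick}
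\end{align}
where $Y_s=z+sv+\sqrt\epsilon W_s+\epsilon\int_0^sb(Y_t)\,\dd t$. The right side converges to $T_u\varphi$ in $\mathcal S$ as $\epsilon\to0$. Hence $T_u\in\BB$.

Finally, $h_1=h/(1+f^2)$ belongs to $\BB$ and has linear growth. The exponential series then shows that $e^{i\lambda h_1}\in\BB$ for $\lambda\in\R$. By \eqref{balance}, the finite-dimensional characteristic functions of $\J\cup\{h_1\}$ agree in the two models. So $h_1\in\J$, and $h\in\J$.

(c) By \eqref{conj} and (b), $\tau_u\arctan f\in\J$. By (a), $\tau_uf\in\J$. The function $f^\sharp$ is a pointwise limit of Riemann sums of translates, so (a) applies again.
\end{proof}

\subsection{Visible subspaces}
A subspace $E\supset\row A$ is \emph{visible} if there are finitely many $f_a\in\J$ whose gradients lie in $E$ everywhere and span $E$ almost everywhere on $\Omega$. We call $(f_a)$ a \emph{frame}. The space $\row A$ is visible.

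A function is \emph{local} if it is a finite sum of members of $\mathcal P$, each depending on the coordinates of one family only. The entries of $F$ are local, and so is $V$. If $f$ is local, then $f^\sharp$ is local and analytic, and $\spec f\subset\bigcup_iH_i$.

\begin{lemma}\label{grow}
Let $E$ be visible, and let $f$ be local with at most linear growth. Suppose that $f+h\in\J$ for some $h\in\mathcal P$ depending only on $\Pi_Ez$. Then $E^+=E+\Span\{\nabla f(y):y\}$ is visible, where the span is taken separately in each model.
\end{lemma}

\begin{proof}
Replacing $f,h$ by $f^\sharp,h^\sharp$ does not change $E^+$, so we may assume that $f$ is analytic. Work in one model. Let $\mathcal A$ be the smallest linear space that is closed under $\Gamma$ and contains $f$ and the functions $v\cdot z$ with $v\in E$. We claim that the gradients of $\mathcal A$ span $E^+$ at almost every point.

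For $k\in\spec f\setminus\{0\}$, the set $\{w:k\notin\spec\partial_wf\}$ is a linear subspace. The intersection of all these subspaces is attained by a finite set $\Sigma$ of points $k$. By [A2], each $k\in\Sigma$ has only finitely many \emph{companions}, meaning points $k'\in\spec f$ with $k'\ne k$ and $Ak'=Ak$. The vector $k-k'$ is not orthogonal to both $k$ and $k'$. So the analytic function $\partial_{k-k'}f$ is not identically zero. For almost every $z$, the vector $v=\nabla f(z)$ therefore satisfies $v\cdot k\ne v\cdot k'$ for all $k\in\Sigma$ and all their companions.

Fix such a $z$, and let $w$ be orthogonal to all gradients of $\mathcal A$ at $z$. For $\phi\in\mathcal A$, the Taylor coefficients in $t$ of $y\mapsto f(y+t\nabla\phi(y))$ belong to $\mathcal A$, by \eqref{trees}. Differentiate along $w$ at $y=z$, and use analyticity in $t$. This gives $(w+\nabla^2\phi(z)w)\cdot\nabla f(z+\nabla\phi(z))=0$. With $\phi(y)=tf(y)+u\cdot Ay$, we obtain
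\begin{align}
\bigl(w+t\nabla^2f(z)w\bigr)\cdot\nabla f(z+tv+A^\top u)=0\qquad(t\in\R,\ u\in\R^p). \label{doppler}
\end{align}

Let $k\in\Sigma$, and let $j$ be a node with $k_j\ne0$. Choose $\chi_1\in C_c^\infty(\R)$ equal to one near $v\cdot k$ and to zero near $v\cdot k'$ for every companion $k'$. Choose $\chi_2\in C_c^\infty(\R^p)$ equal to one near $Ak$. On $\spec f$ we have $|A\xi|\ge c|\xi|$ with $c>0$. So, if the support of $\chi_2$ is small, every $\xi\in\spec f$ with $A\xi\in\operatorname{supp}\chi_2$ is close to $k$ or to a companion. Then $\chi_1'(v\cdot\xi)\chi_2(A\xi)\hat f=0$, and
\begin{align*}
\hat f_1=\chi_1(v\cdot\xi)\chi_2(A\xi)\hat f
\end{align*}
is supported where $\xi_j\ne0$.

Apply the Fourier multiplier $\chi_1\otimes\chi_2$ in the variables $(t,u)$ to \eqref{doppler}, and put $t=0$. The term with the factor $t$ produces $\chi_1'$ and vanishes. What remains is $\partial_wf_1=0$ on $z+\row A$.

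If a node $l$ lies outside $B_j$, locality gives $|\xi_j|^2\xi_l\hat f=0$, hence $\xi_l\hat f_1=0$. So $f_1$ depends only on $\Pi_{B_j}z$. By [A2], $\Pi_{B_j}\row A=B_j$, and hence $\partial_wf_1=0$ everywhere. Since $\hat f_1=\hat f$ near $k$, we have $k\notin\spec\partial_wf$.

By the choice of $\Sigma$, $\partial_wf$ is a polynomial. The functions $f(\lambda y)/\lambda$, $\lambda\ge1$, are locally uniformly bounded. So the polynomials $(\partial_wf)(\lambda y)$ are bounded as distributions, and $\partial_wf$ is constant. It vanishes at $z$, so $w\perp E^+$. This proves the claim.

By analyticity, the iterated $\Gamma$-products of some bounded depth already span $E^+$ almost everywhere, in both models. Near a point where the frame of $E$ spans $E$, the generators of $\mathcal A$ are smooth functions of $f+h$ and the $f_a$. By the chain rule, their $\Gamma$-products of depth at most $n$ are locally smooth functions of the $\Gamma$-products of $f+h$ and the $f_a$ of depth at most $n$. The latter belong to $\J$ and depend only on $\Pi_{E^+}z$. For large $n$ they form a frame of $E^+$.
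\end{proof}

Linear coordinates on a visible space need not belong to $\J$, because symmetries may permute them. We therefore work with tensors.

Fix a visible $E$ and a frame, and write $z=x+r$ with $r\in K=E^\perp$. The Gram matrix $(\Gamma(f_a,f_b))$ has entries in $\J$, so $e=\dim E$ is the same in both models. Let $\rho\in\J$ be the sum of its principal minors of order $e$. It is positive exactly where the frame spans $E$. Apply the Cayley--Hamilton theorem to $\sum_a\nabla f_a\nabla f_a^\top$ on $E$. This gives polynomials $c_{ab}$ in the Gram entries such that
\begin{align}
\rho\,\Pi_E=\sum_{a,b}c_{ab}\nabla f_a\nabla f_b^\top. \label{frame}
\end{align}

Let $\BB_\rho$ be the set of differential operators $\Psi$, with coefficients in $\mathcal P$, such that $\rho^n\Psi\in\BB$ for some $n$. It is an algebra. Indeed, if $\Psi$ has order $s$, then $\rho^{n+s}\Psi=\sum_{i\le s}\binom{n+s}{i}(\operatorname{ad}\rho)^i(\Psi)\rho^{n+s-i}$, so a factor $\rho^n$ can be moved to the right of $\Psi$.

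A \emph{tensor} is a multilinear map from $E$ to differential operators that have coefficients in $\mathcal P$ and commute with all functions of $x$. We evaluate it on vector fields depending on $x$ by linearity over such functions. It is \emph{accessible} if all its components $\Psi(\nabla f_{a_1},\dots,\nabla f_{a_n})$ belong to $\BB_\rho$. Put
\begin{align*}
(\nabla\Psi)(v_0,v_1,\dots,v_n)=[D_{v_0},\Psi(v_1,\dots,v_n)].
\end{align*}
For function-valued tensors, this is the ordinary derivative along $E$. With an orthonormal basis $(w_i)$ of $K$, let
\begin{align*}
L^\perp=\tfrac12\sum_iD_{w_i}^2-V,\qquad \mathcal C(v)=[L^\perp,D_v]\quad(v\in E).
\end{align*}

A \emph{matched pair} is a pair of points $z,z'\in\Omega$ at which $\rho>0$ and all members of $\J$ take equal values. It defines a linear isometry $O$ by $O\nabla f_a(z)=\nabla f_a(z')$.

\begin{lemma}\label{calc}
\begin{enumerate}
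\item[(a)] Accessible tensors are closed under linear combinations, products, contractions and $\nabla$. They include the members of $\J$, and $F_{EE}$, $L^\perp$, $\mathcal C$ and $\mathcal C^\sharp$.
\item[(b)] There is a matched pair with one point in each model. If $\Psi$ is accessible, real function-valued and of at most linear growth, then its components belong to $\J$. At every matched pair, $O$ carries $\Psi(z)$ to $\Psi(z')$.
\item[(c)] A constant real tensor that is preserved by $O$ at every matched pair is accessible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Closure under linear combinations and products is clear, and \eqref{frame} gives contractions. By \eqref{trees} and \eqref{frame}, $\rho\Delta f_a\in\J$. So $\Delta f_a\in\J$ by Lemma \ref{obs}(a), and $D_{\nabla f_a}\in\BB$ by \eqref{comm}. In the same way, $\rho\nabla^2f_b\nabla f_a$ is a combination of frame gradients with coefficients in $\J$. For frame gradients $\theta_i$, we have
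\begin{align*}
(\nabla\Psi)(\theta_0,\dots,\theta_n)=[D_{\theta_0},\Psi(\theta_1,\dots,\theta_n)]-\sum_i\Psi(\theta_1,\dots,\partial_{\theta_0}\theta_i,\dots,\theta_n).
\end{align*}
This gives closure under $\nabla$. The last identity in \eqref{comm} shows that $F_{EE}$ is accessible. Next,
\begin{align*}
2\rho(L-L^\perp)=\sum_{a,b}c_{ab}\bigl(D_{\nabla f_a}D_{\nabla f_b}-D_{\nabla^2f_b\nabla f_a}\bigr),
\end{align*}
so $\rho^2L^\perp\in\BB$. Commuting with $D_{\nabla f_a}$ and multiplying by $\rho$ gives $\rho^3\mathcal C(\nabla f_a)\in\BB$.

This holds for every frame, in particular for $(\tau_{-u}f_a)$. Conjugating that case by $T_u$ gives $\rho^3(T_u\mathcal CT_{-u})(\nabla f_a)\in\BB$ for all $u$. The coefficients of these operators and their derivatives have polynomial bounds in $(z,u)$. So their Gaussian average is a limit of Riemann sums, and $\mathcal C^\sharp$ is accessible.

(b) Take a countable subset of $\J$ that is dense for locally uniform convergence. It defines a continuous map $\phi:\Omega\to\R^{\mathbb N}$, and $\phi(Z_T)$ and $\phi(Z_T')$ have the same law. The images of $\{\rho>0\}$ in the two models are $\sigma$-compact and have full measure, so they intersect. This gives the matched pair. For large $n$, Lemma \ref{obs}(b) applies to $\rho^n$ times a component of $\Psi$, and Lemma \ref{obs}(a) removes the factor $\rho^n$. The last assertion follows from the definition of $O$.

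(c) On the $\sigma$-compact set $\{\rho>0\}$, each component is continuous and constant on the fibers of $\phi$. So it is a Borel function of $\phi$, and it belongs to $\J$.
\end{proof}

Taking $\Psi=\nabla(u\cdot Az)$ shows that $OA^\top u=A'^\top u$, so $O$ respects the smoothing $\sharp$. We will use the following \emph{continuation argument}. Suppose that all derivatives along $E$ of the smoothed versions of two functions correspond at a matched pair, and that these versions are analytic. Then they correspond on all of $z+E$ and $z'+E'$. Since $\sharp$ is injective, the same holds for the original functions.

\subsection{Recovery of the reduced characteristics}
Let $\Sigma_*=(\spec F\setminus\{0\})\cup(\spec V\setminus N_F)$. This set spans $N$.

\begin{proposition}\label{vis}
There is a visible space $E\supset N$ such that $O\Sigma_*=\Sigma_*'$ at every matched pair joining the two models.
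\end{proposition}

\begin{proof}
\emph{Step 1: the spectrum of $F$.} Let $\bar F=AFA^\top$. Since $D_{A^\top u}=[L,u\cdot Az]\in\BB$, the entries of $\bar F$ belong to $\BB$ by \eqref{comm}. They are bounded, so they belong to $\J$. If $v$ lies in node $j$, then $\partial_vF=\Pi_{B_j}(\partial_vF)\Pi_{B_j}$. By [A2], there is a matrix $\Lambda_j$ such that
\begin{align}
\partial_vF=\Lambda_j(\partial_v\bar F)\Lambda_j^\top. \label{blanket}
\end{align}
Thus $F$ and $\bar F$ have the same non-zero spectrum. As $\bar F$ is bounded, the gradients of its entries span $N_F$. By Lemma \ref{grow}, $E_1=\row A+N_F$ is visible.

\emph{Step 2: a differential operator that annihilates $F$.} Work with tensors on $E_1$. Let $S_n\subset E_1^{\otimes n}$ be the span of the $n$-th derivatives of the entries of $\bar F$ at all points. Let $\Pi$ be the orthogonal projection onto $S_n^\perp$. By continuation, $\bar F(z+x)=\bar F(z'+Ox)$ for every matched pair and all $x\in E_1$. So $O$ preserves $\Pi$, and $\Pi$ is accessible by Lemma \ref{calc}(c). Put
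\begin{align*}
P(k)=\bigl|\Pi\,(\Pi_{E_1}k)^{\otimes n}\bigr|^2 .
\end{align*}
Since $\Pi\nabla^n\bar F=0$, \eqref{blanket} gives $P(\partial)F=0$.

We show that $n$ can be chosen so that $P(k)\ne0$ for all $k\in\spec V\setminus N_F$. Let $\tilde k=\Pi_{E_1}k$. Then $A\tilde k=Ak\ne0$, so $\tilde k\cdot k=|\tilde k|^2>0$. Hence $k$ and $\tilde k$ are both non-zero on some node $j$. Suppose that $\tilde k\in N_F\cap H_i$ for some $i$. Since $k$ also lies in the subspace of a family, both vectors lie in $B_j$. Then [A2] gives $k=\tilde k\in N_F$, a contradiction.

For each $i$ we can therefore choose $w_i\in E_1$ orthogonal to $N_F\cap H_i$ with $w_i\cdot\tilde k\ne0$. The spaces $N_F\cap H_i$ cover $\spec F$. So $\prod_i\partial_{w_i}^sF=0$ for every $s$ exceeding the order of $\hat F$. With $n=ms$, the tensor $\bigotimes_iw_i^{\otimes s}$ is orthogonal to $S_n$ but not to $\tilde k^{\otimes n}$. Hence $P(k)\ne0$. A large multiple $n$ of $mm'$ works for both models.

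\emph{Step 3: the spectrum of $V$.} Since $F$ is constant along $E_1^\perp$, \eqref{comm} gives
\begin{align}
\mathcal C(v)=-D_{\Pi_{E_1^\perp}Fv}+\partial_vV. \label{C}
\end{align}
Each application of $\nabla$ differentiates the coefficients in \eqref{C} and adds a polynomial in $F$ and its derivatives. Let $v=A^\top u$, and contract $\nabla^{2n}\mathcal C(v)$ with $\Pi$. The first-order part vanishes because $P(\partial)F=0$. We obtain the accessible function
\begin{align*}
\phi_v=P(\partial)\partial_vV+h_v,
\end{align*}
where $h_v$ depends only on $\Pi_{N_F}z$ and is bounded together with its derivatives. By Lemma \ref{calc}(b), $\phi_v\in\J$.

Apply Lemma \ref{grow} to $P(\partial)\partial_vV$ for each of the $p$ rows $v$ of $A$ in turn. This gives a visible space $E\supset E_1$ that contains the spectra of these functions. By Step 2 and [A2], these spectra cover $\spec V\setminus N_F$. Hence $E\supset N$.

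Take a matched pair for $E$. Continuation applied to $\bar F$ shows that $O$ preserves $\spec F\setminus\{0\}$, and so $ON_F=N'_F$. For $w\in E\cap N_F^\perp$, the function $\partial_w\phi_v=\partial_wP(\partial)\partial_vV$ is local and depends only on $\Pi_Ez$. By continuation, it corresponds to $\partial_{Ow}\phi_v$ in the second model. Outside $N_F$, the union of the spectra of these functions is exactly $\spec V\setminus N_F$. Thus $O\Sigma_*=\Sigma_*'$.
\end{proof}

\begin{proposition}\label{inv}
Let $E\supset N$ be visible, and let $(z,z')$ be a matched pair joining the two models. Put $x_0=\Pi_Ez$ and $g(x)=\Pi_{E'}z'+O(x-x_0)$. Then $A'g(x)=Ax$, and the reduced characteristics on $E$ and $E'$ correspond under $g$.
\end{proposition}

\begin{proof}
The first assertion follows from $A'z'=Az$ and $OA^\top=A'^\top$. If $\Psi$ is a function-valued tensor with components in $\J$, then \eqref{frame} shows that its components in the frame $(\tau_{-u}f_a)$ also belong to $\J$. By Lemma \ref{obs}, $\tau_u\Psi$ and $\Psi^\sharp$ then have components in $\J$. Applying this to $F_{EE}$ and using continuation, we see that $F_{EE}$ corresponds.

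\emph{The kernel $\Theta$.} Put $\bar r=r+Q^{-1}a(x)$. Consider operators $D_y+\ell\cdot\bar r+h$, where $y,\ell\in K$ and $h\in\R$ depend only on $x$. Call $(y,\ell)$ the \emph{linear part}. By \eqref{comm}, the commutator of two such operators is the function
\begin{align*}
\sigma\bigl((y,\ell),(\tilde y,\tilde\ell)\bigr)=\tilde y\cdot F_0y+y\cdot\tilde\ell-\tilde y\cdot\ell .
\end{align*}
The map $\operatorname{ad}L^\perp$ removes $h$ and acts on the linear part by the invertible matrix $\mathcal H(y,\ell)=(\ell-F_0y,\,Qy)$. Moreover,
\begin{align}
\mathcal C(v)=-D_{\partial_v\beta}+\partial_va\cdot\bar r+\partial_vU. \label{C2}
\end{align}
Its linear part is $\gamma(x)v=(-\partial_v\beta,\partial_va)$. The entries of $\gamma$ are constant combinations of entries of $F$ and $\nabla^2V$, so they are local. By \eqref{comm} and \eqref{conj}, the linear part of $\nabla^i\mathcal C^\sharp$ is $\nabla^i\gamma^\sharp$. Therefore the bounded function-valued tensors
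\begin{align*}
\bigl[\nabla^i\mathcal C^\sharp,(\operatorname{ad}L^\perp)^n\nabla^j\mathcal C^\sharp\bigr]=\sigma(\nabla^i\gamma^\sharp,\mathcal H^n\nabla^j\gamma^\sharp)
\end{align*}
are accessible for all $i,j,n$. Continuation in two variables shows that $\sigma(\gamma(x),\mathcal H^n\gamma(y))$ corresponds for all $x,y,n$.

The solution $(\eta,\ell)$ of $(i\omega+\mathcal H)(\eta,\ell)=\gamma(y)v$ is
\begin{align*}
\eta=\K(\omega)^{-1}R(y,\omega)v,\qquad \ell=-\partial_v\beta(y)-i\omega\eta+F_0\eta.
\end{align*}
Substitution gives
\begin{align*}
\sigma\bigl(\gamma(x),(i\omega+\mathcal H)^{-1}\gamma(y)\bigr)=\nabla\beta(x)^\top\nabla\beta(y)-R(x,\omega)^*\K(\omega)^{-1}R(y,\omega).
\end{align*}
The left side is rational in $\omega$, and its expansion at infinity corresponds in the two models. Subtracting the value at $\omega=0$ shows that $\Theta$ corresponds.

\emph{The potential $U$.} Choose a real polynomial $\chi$ with $\chi(0)=1$ that annihilates both $\mathcal H$ and $\mathcal H'$. By \eqref{C2}, $\chi(\operatorname{ad}L^\perp)\mathcal C=\nabla U$. This tensor and its derivatives have linear growth. So all derivatives of $(U-U'\circ g)^\sharp$ of positive order vanish at $x_0$. It remains to show that this function is analytic.

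In both models, normalize $a$ and $\beta$ to vanish at $x_0$ and $gx_0$, respectively. As in \eqref{infty}, $\Theta$ determines $|\beta|^2-a\cdot Q^{-1}a$. Put
\begin{align*}
\tilde\beta(x)=\int_0^1F\bigl(x_0+s(x-x_0)\bigr)(x-x_0)\,\dd s .
\end{align*}
Then $\Pi_K\tilde\beta=\beta$, and $\Pi_E\tilde\beta$ is determined by $F_{EE}$. Hence
\begin{align*}
U-U'\circ g=\bigl(c-\tfrac12|\tilde\beta|^2\bigr)-\bigl(c'-\tfrac12|\tilde\beta'|^2\bigr)\circ g .
\end{align*}
The $j$-th block of $\tilde\beta$ depends only on $\Pi_{B_j}x$, and $c$ is a sum of functions of the $\Pi_{B_j}x$. The same holds in the second model. So each term becomes analytic after smoothing, and $U-U'\circ g$ is constant.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (i). Take $E$ from Proposition \ref{vis} and $g$ from Proposition \ref{inv}. By Proposition \ref{synth}(b), the stationary processes $g(\Pi_EZ)$ and $\Pi_{E'}Z'$ have the same law. We have $O\Sigma_*=\Sigma_*'$ and $OA^\top=A'^\top$, so $ON=N'$ and $OE_*=E_*'$. Projecting onto $E_*$ gives (ii).

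Statement (ii) implies (i), with stationary initial values. Under (ii) we may also choose $\J$ to contain the coordinates of $g(\Pi_{E_*}z)$ in the first model, paired with those of $\Pi_{E_*'}z'$ in the second. They form a frame of $E_*$, and Proposition \ref{inv} gives (iii). Finally, (iii) implies (ii) by Proposition \ref{synth}(b). The last assertion is Proposition \ref{synth}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{iso}]
The ``if'' parts are clear. In case (a), Theorem \ref{main}(ii) says that $g(Z)$ and $Z'$ have the same stationary law. The law of a fully observed diffusion with a positive density determines its drift.

In case (b), $F=F'=0$ and $\beta=\beta'=0$. Take $g$ from Theorem \ref{main}(iii), and translate $r$ and $r'$ so that $a(0)=0$ and $a'(g0)=0$. Expanding $\Theta$ at $\omega=\infty$ and integrating in $x$ and $y$ gives
\begin{align*}
a(x)\cdot Q^na(y)=a'(gx)\cdot Q'^na'(gy)\qquad(n\ge0).
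\end{align*}
Let $K_0$ be the span of all $Q^na(x)$, and define $K_0'$ likewise. There is then an isometry of $K_0$ onto $K_0'$ that maps $a(x)$ to $a'(gx)$ and intertwines $Q$ and $Q'$. Recall that $V=U+\frac12\bar r\cdot Q\bar r$, and note that $K_*\ominus K_0$ is invariant under $Q$.

Append to the first model the space $K_*'\ominus K_0'$ with drift $-Q'^{1/2}r$ and zero loading. Append $K_*\ominus K_0$ to the second in the same way. The enlarged models have $F=0$, and their functions $V$ correspond up to a constant under an affine isometry of the whole spaces. This isometry respects the loadings. Proposition \ref{synth}(b), with $K=\{0\}$, shows that the enlarged models are isomorphic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{net}]
We first show that $N=\R^d$. Suppose that $w\perp N$ and $w_j\ne0$. For $i\ne l$,
\begin{align*}
0=\partial_wF_{il}=w_lb_{il}''(z_l)-w_ib_{li}''(z_i).
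\end{align*}
As the first derivatives are bounded, $b_{il}$ is affine whenever $w_l\ne0$ and $i\ne l$. Hence $f=b_{jj}$ is not affine, and $h=\sum_{l\ne j}b_{jl}(z_l)$ has a constant derivative $\partial_wh$. The identity $\partial_w^2\partial_j^3V=0$ reads
\begin{align*}
w_j^2\bigl\{\tfrac12(f^2+f')^{(5)}+f^{(5)}h\bigr\}+2w_j(\partial_wh)f^{(4)}=0 .
\end{align*}
If $h$ is not constant, then $f^{(5)}=0$, and $f$ is affine by linear growth. This is a contradiction.

If $h$ is constant, then $Z^j$ is an autonomous ergodic diffusion. In that case $q=(f+h)^2+f'$ is a polynomial of degree at most two that is bounded below. The square root of the invariant density of $Z^j$ is a positive $L^2$ solution of $\phi''=q\phi$. This is impossible for constant $q$. Otherwise $\phi$ is the Gaussian ground state of a harmonic oscillator, and $f+h=\phi'/\phi$ is affine. This is again a contradiction.

Thus $K_*$ and $K_*'$ are zero, and the models are isomorphic by Theorem \ref{iso}(a). The linear part $O$ maps $\spec b$ onto $\spec b'$. Each of these sets lies in the union of the coordinate axes and meets every axis away from the origin. So $O$ is a signed permutation.
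\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{net}, the columns of $A$ and $A'$ agree up to order and sign. By (ii), the columns of $\delta$ and $\varepsilon$ are those with exactly one non-zero entry. Among the others, the columns of $\xi$ are those that load on $X_1$, and the rest belong to $\zeta$. This determines the numbers of factors and the volatilities of $\delta$ and $\varepsilon$. With (i), it also determines the volatility of $\xi$, $\mathbf\Lambda_1$ and $\mathbf\Lambda_2\mathbf\Psi^{-1}\mathbf\Gamma$.

Furthermore, $\mathbf\Lambda_2'\mathbf\Psi'^{-1}=\mathbf\Lambda_2\mathbf\Psi^{-1}\mathbf R$, where $\mathbf R$ is a permutation matrix times a non-singular diagonal matrix. The top blocks give $\mathbf\Psi=\mathbf R\mathbf\Psi'$, so $\mathbf\Lambda_2'=\mathbf\Lambda_2$. As in \cite{Shi}, condition (iii) and the unit diagonals of $\mathbf\Psi$ and $\mathbf\Psi'$ force $\mathbf R=I$. The remaining parameters follow.
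\end{proof}

\begin{proof}[Proof of Theorem \ref{refine}]
Assumption [A2] holds, and the nodes are independent. By the proof of Theorem \ref{main}, there is an affine isometry $g$ of $N$ onto $N'$, with $O\Sigma_*=\Sigma_*'$, such that $(X,g(\Pi_NZ))$ and $(X',\Pi_{N'}Z')$ have the same law.

Every point of $\Sigma_*$ lies in a single node, and so does its image under $O$. Let $N_{jk}$ be the span of the points of $\Sigma_*$ that lie in node $j$ and are mapped into node $k$. These spaces are mutually orthogonal, and their sum is $N$. Put $x_{jk}=\Pi_{N_{jk}}Z$. The rows of the array $(x_{jk})$ are independent processes, by the first model. Its columns are independent, by the second. Hence all its entries are mutually independent.

Apply Proposition \ref{synth}(a) to each node. It gives $A_jZ^j=\phi_j+G_j$, where $\phi_j$ is a centered functional of row $j$, and $G_j$ is Gaussian and independent of the array. Likewise, $A_k'Z'^k$ has the law of $\phi_k'+G_k'$, where $\phi_k'$ is a centered functional of column $k$. Both $\sum_j\phi_j(t)$ and $\sum_k\phi_k'(t)$ equal the centered conditional expectation of $X_t$ given the array. Put $Y_{jk}(t)=\E[X_t\mid x_{jk}]-\E X_t$, where we condition on the whole path of $x_{jk}$. Conditioning the identity $\sum_j\phi_j=\sum_k\phi'_k$ on row $j$ gives $\phi_j=\sum_kY_{jk}$. Conditioning it on column $k$ gives $\phi'_k=\sum_jY_{jk}$.
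\end{proof}

\end{document}
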